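# The Price of Uniformity and High Confidence in Low-rank Tensor Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficient estimators for low-rank tensor regression, including those built from clipping and Huber loss, usually start from a spectral estimate. The resulting guarantees concern one fixed tensor and hold with moderate confidence. We ask how many samples are needed when the failure probability must be $e^{-t}$, or when one design must serve all low-rank tensors at once.

For $p\times p\times p$ tensors of Tucker rank $r$ and noise with only second moments, we construct a polynomial-time estimator with the optimal error rate. Up to logarithmic factors, it uses $rp^{3/2}+r^3+r\sqrt{pt}+t$ samples for the first task and $rp^{3/2}+r^{5/2}p^{1/2}$ for the second. We prove that the terms $r\sqrt{pt}$ and $r^{5/2}p^{1/2}$ are necessary in the low-degree polynomial model, even for noiseless Gaussian measurements. In that model, recovering every tensor therefore costs polynomially more than recovering any given one, which does not happen for matrices. We obtain matching bounds for tensors of every order.

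## 1. Introduction

Methods for heavy-tailed data are judged largely by their confidence. With a suitable robustification parameter, Huber regression has exponential deviation bounds when the noise has only two moments (Fan et al., 2017; Sun et al., 2020). Clipping the responses has a similar effect in low-rank matrix recovery (Fan et al., 2021). Typically, failure probability $e^{-t}$ adds a term of order $t$ to the sample size. Even in multivariate mean estimation, where this long seemed to require exhaustive search, it can be achieved in polynomial time (Hopkins, 2020).

Uniformity is usually free as well. One draw of $O(pr)$ Gaussian measurements lets nuclear norm minimization recover all $p\times p$ matrices of rank $r$ (Candès and Plan, 2011), and a single matrix requires the same order. The classical separation between uniform and nonuniform recovery concerns signals that are only approximately structured, and it is information-theoretic (Cohen et al., 2009).

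For tensors of order $d$, the number of parameters is of order $df=r^d+dpr$. Known efficient methods need at least $rp^{d/2}+r^d$ samples, and Luo and Zhang (2024) gave low-degree evidence that the factor $p^{d/2}$ is unavoidable. Han et al. (2022) analyzed gradient descent from a spectral start. Li et al. (2022) adapted it to heavy-tailed noise by clipping the initializer and using Huber loss.

The theorem of Li et al. has two parts of different strength. Its analysis of the Huber loss is uniform over low-rank directions and fails with probability exponentially small in $df$. Its initializer is analyzed for a fixed tensor and contributes a failure probability $p^{-c}$, as does the clipped initializer of Shen et al. (2022).

Much less is known about uniform guarantees. Restricted isometry holds with $O(df)$ measurements, but iterative thresholding needs an additional assumption on its truncation step (Rauhut et al., 2017). Nuclear norm minimization of the most balanced unfolding uses $r^{\lfloor d/2\rfloor}p^{\lceil d/2\rceil}$ measurements (Mu et al., 2014). Sum-of-squares relaxations reach the exponent $3/2$ for third-order tensors of small CP or orthogonal rank (Barak and Moitra, 2016; Foster and Risteski, 2019).

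This paper asks whether a better initializer can make confidence and uniformity free for tensors too. The answer is governed by
$$
n^*(t)=\min_{2\le j\le d-1}\max\left\{W_j,\sqrt{tN_j}\right\},\qquad W_j=r^{j/2}p^{d/2},\quad N_j=r^jp^{d-j}.\tag{1}
$$
Up to logarithms, $n^*(t)+df+t$ samples suffice for failure probability $e^{-t}$, and $n^*(r^d)$ samples suffice for uniform recovery. We prove matching lower bounds for low-degree polynomials. Uniformity has a polynomial price exactly when $r=p^\beta$ with $2/d<\beta<1$. To our knowledge, neither threshold has been identified before.

Several ingredients are borrowed. Our relaxation uses the Cauchy–Schwarz argument for odd-order tensors (Hopkins et al., 2015; Barak and Moitra, 2016), and our iteration follows the approximate projection scheme of Hegde et al. (2015). The lower bound uses the low-degree method (Kunisky et al., 2019) and quiet planting (Bandeira et al., 2020). It is related in spirit to the cost of resilience in sparse PCA (d'Orsi et al., 2020). Its main new element is a planting that cancels all statistics involving few modes while keeping the measurements exact.

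Section 2 fixes notation, and Section 3 states the estimator and both bounds. Section 4 describes the resulting phase transitions, and Section 5 discusses limitations. The proofs are in the appendices.

## 2. Notation and definitions

Fix $d\ge3$ and $1\le r\le p/2$. Tensors lie in $(\mathbb R^p)^{\otimes d}$, and $\mathcal M_k$ is the mode-$k$ unfolding. We write $[\![\mathcal A;U_1,\dots,U_d]\!]=\mathcal A\times_1U_1\cdots\times_dU_d$. The operator and sub-Gaussian norms are $\|\cdot\|$ and $\|\cdot\|_{\rm sg}$. The letters $c,C$ denote positive constants depending only on $d$ and on the constants $K,\alpha$ of Assumption 1.

**Definition 1 (Tucker rank).** A tensor has rank at most $r$ if all its $d$ unfoldings do. Put
$$
\|\mathcal Z\|_{[r]}=\sup\{\langle\mathcal Z,\mathcal T\rangle:\operatorname{rank}\mathcal T\le r,\ \|\mathcal T\|_F\le1\}.
$$

The map $\mathrm{HOSVD}_r$ projects each mode onto the top $r$ left singular vectors of its unfolding. For $\mathcal A$ of rank at most $r$, its quasi-optimality (De Lathauwer et al., 2000) gives
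$$
\|\mathrm{HOSVD}_r(\mathcal Y)-\mathcal A\|_F\le(1+\sqrt d)\|\mathcal Y-\mathcal A\|_F.\tag{2}
$$

**Definition 2 (Clipping).** Let $\psi_\tau(x)=\operatorname{sign}(x)\min\{|x|,\tau\}$. This is the derivative of the Huber loss with parameter $\tau$.

**Definition 3 (Relaxed projections).** Let $P_1,\dots,P_d$ be symmetric $p\times p$ matrices of indeterminates. A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2d$ in their entries such that:

1. $\tilde{\mathbb E}1=1$, and $\tilde{\mathbb E}f^2\ge0$ whenever $\deg f\le d$;
2. $\tilde{\mathbb E}$ vanishes on all multiples, of degree at most $2d$, of $\operatorname{tr}P_k-2r$ and of the entries of $P_k^2-P_k$.

Given $j$, let $\Pi_k$ act as $P_l$ on the modes $l=k,\dots,k+j-1$, taken cyclically, and as the identity on the other modes. Put $B_k=\tilde{\mathbb E}\Pi_k$ and $H_k=\tilde{\mathbb E}P_k$.

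Linear optimization over pseudo-expectations is a semidefinite program of size $p^{O(d)}$. A symmetric matrix of degree at most $d$ that is idempotent modulo the constraints has a positive semidefinite pseudo-expectation. Hence, with $H_k$ acting on mode $k$ in the first relation,
$$
0\preceq B_k\preceq H_k\preceq I,\qquad \operatorname{tr}H_k=2r,\qquad \operatorname{tr}B_k=2^jN_j.\tag{3}
$$

## 3. Main result

### 3.1. Model and theoretical results

We observe
$$
y_i=\langle\mathcal X_i,\mathcal A^*\rangle+\varepsilon_i,\qquad i=1,\dots,n,
$$
where $\mathcal A^*$ has rank at most $r$ and $\|\mathcal A^*\|_F^2\le R$. Let $\underline\lambda$ be the smallest nonzero singular value among its unfoldings.

**Assumption 1.** The pairs $(\mathcal X_i,\varepsilon_i)$ are i.i.d. For all $\mathcal T$,
$$
\mathbb E\langle\mathcal X_i,\mathcal T\rangle^2=\|\mathcal T\|_F^2,\qquad\|\langle\mathcal X_i,\mathcal T\rangle\|_{\rm sg}\le K\|\mathcal T\|_F.
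$$
Also $\mathbb E(\varepsilon_i\mid\mathcal X_i)=0$ and $\|\mathbb E(\varepsilon_i^2\mid\mathcal X_i)\|_{L^\alpha}\le M$ for some $\alpha>1$.

This is the heteroscedastic noise condition of Li et al. (2022). The entries of $\mathcal X_i$ need not be independent.

**Algorithm 1.** The inputs are $r,t,M,R$, a constant $L$, integers $1\le T_0\le T_{\max}$, and, for each $m<T_0$, two disjoint batches $I_m,I_m'\subset[n]$ of size $n_0$. Let $j$ attain the minimum in (1). Put $\mathcal A^{(0)}=0$, $s_m=2^{-m}\sqrt R$ and $\omega=\sqrt{(df+t)/n}$. At step $m$, let $z_i=y_i-\langle\mathcal X_i,\mathcal A^{(m)}\rangle$.

*Stage I (clipped initialization), for $0\le m<T_0$.*

1. Form $\mathcal Y=n_0^{-1}\sum_{i\in I_m}\psi_{Ls_m}(z_i)\mathcal X_i$. Form $\mathcal Y'$ likewise from $I_m'$.
2. Maximize $\sum_k\langle\mathcal Y,B_k\mathcal Y'\rangle$ over pseudo-expectations.
3. Let $\hat P_k$ project onto the eigenvectors of $H_k$ with eigenvalue at least $1/2$.
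4. Set $\mathcal A^{(m+1)}=\mathrm{HOSVD}_r\big(\mathcal A^{(m)}+[\![\mathcal Y;\hat P_1,\dots,\hat P_d]\!]\big)$.

*Stage II (Huber descent), for $T_0\le m<T_{\max}$.*

1. With $\varpi_m=\max\{Ls_m,\sqrt M/\omega\}$, form $\tilde{\mathcal A}=\mathcal A^{(m)}+n^{-1}\sum_{i=1}^n\psi_{\varpi_m}(z_i)\mathcal X_i$.
2. Let $V_k$ be an orthonormal basis of the row space of $\mathcal M_k(\mathcal A^{(m)})$. Let $\hat P_k$ project onto the column space of $\mathcal M_k(\tilde{\mathcal A})V_k$.
3. Set $\mathcal A^{(m+1)}=[\![\tilde{\mathcal A};\hat P_1,\dots,\hat P_d]\!]$.

**Theorem 1.** *There are constants $L,C_1,C_2$ for which the following holds under Assumption 1. Let $t\ge1$, $s_{T_0}\ge\sqrt M/2$ and*
$$
n_0\ge C_1\big(n^*(t)+df+t\big).
$$
*Say that the algorithm succeeds on $\mathcal A^*$ if $\|\mathcal A^{(T_0)}-\mathcal A^*\|_F\le s_{T_0}$ and, provided that $\underline\lambda\ge2s_{T_0}$,*
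$$
\|\mathcal A^{(T_{\max})}-\mathcal A^*\|_F\le\max\left\{2^{-T_{\max}}\sqrt R,\ C_2\sqrt{\frac{M(df+t)}n}\right\}.
$$

1. *If all $2T_0$ batches are disjoint, it succeeds on each fixed $\mathcal A^*$ with probability at least $1-CT_{\max}e^{-t}$.*
2. *If $t\ge df\log p$, one pair of batches may be reused. With probability at least $1-CT_{\max}e^{-t}$, the algorithm then succeeds on all $\mathcal A^*$ simultaneously.*

**Remark 1.** If $\underline\lambda\ge2\sqrt M$, one can take $T_0=\lceil\log_2(2\sqrt R/\underline\lambda)\rceil$. The condition number then enters the sample size only logarithmically in part 1. It does not enter the sample size in part 2, or the final error. That error has the minimax order under Gaussian noise (Han et al., 2022), with an additive dependence on $t$.

**Remark 2.** For $d=3$, the requirement is
$$
n_0\gtrsim rp^{3/2}+r^3+r\sqrt{pt}+t.
$$
The usual order $rp^{3/2}+r^3$ thus already allows $t$ as large as $\min\{p^2,rp^{3/2}\}$. The term $n^*(t)$ is purely computational. A best rank-$2r$ approximation of $\mathcal Y$, found by exhaustive search, could replace the projection in Stage I, and then $n_0\gtrsim df+t$ would suffice.

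**Corollary 1 (Uniform recovery).** *Suppose that there is no noise and $n\ge Cn^*(r^d)\log p$. Run Stage I on the two halves of the sample, with $t=df\log p$ and $R=2\|y\|_2^2/n$. With probability at least $1-Cp^{-df}$,*
$$
\|\mathcal A^{(m)}-\mathcal A^*\|_F\le2^{1-m}\|\mathcal A^*\|_F
$$
*for all $m$ and all $\mathcal A^*$ of rank at most $r$.*

### 3.2. A matching computational lower bound

Write $X$ for the $n\times p^d$ design matrix. Under the null law $\mathbb Q$, all entries of $X$ and $y$ are independent standard Gaussians.

**Theorem 2.** *Let $t\ge pr$, $D\ge2$ and $0<\zeta\le c$. Suppose that*
$$
C(df+t)\le n\le\zeta\,D^{-(d+6)}\,n^*(t).
$$
*There is a law $\mathbb P$ of $(\mathcal A,X,y)$, under which $\mathcal A$ has unit norm and rank at most $r$ and $y=X\mathcal A$ exactly, with the following properties.*

1. *Every polynomial $f(X,y)$ of degree at most $D$ satisfies*
$$
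|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le C\big(\sqrt\zeta+e^{-cn}\big)\sqrt{\operatorname{Var}_{\mathbb Q}f}.
$$
2. *If an event has probability at most $e^{-t}$ when $X$ is instead standard Gaussian and independent of $\mathcal A$, then its $\mathbb P$-probability is at most $e^{-t/4}$.*
3. *If $t\le r^d$, the law of $X$ under $\mathbb P$ is within total variation distance $C\zeta$ of the standard Gaussian law.*

Part 1 says that low-degree polynomials cannot tell the planted data from pure noise. Parts 2 and 3 force a highly reliable or uniform estimator to work on those data.

**Corollary 2.** *In the setting of Theorem 2, consider a possibly randomized estimator from noiseless Gaussian measurements. Call it accurate on a unit tensor of rank at most $r$ if its error is at most $1/(4+4\sqrt d)$. One HOSVD and a residual check turn it into a test that rejects with probability at most $Ce^{-cn}$ under $\mathbb Q$. Its power under $\mathbb P$ is:*

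1. *at least $1-2e^{-t/4}$, if it is accurate on each such tensor with probability at least $1-e^{-t}$;*
2. *at least $0.8-C\zeta-e^{-t/4}$, if $t\le r^d$ and, for 90% of designs, it is accurate on every such tensor with probability at least $0.9$ over its own randomness.*

**Remark 3.** Theorem 2 and Corollary 2 are unconditional. A bound of the type in part 1 of Theorem 2, at degree $D=(\log p)^2$, is standard evidence against polynomial-time tests. Passing from it to all polynomial-time algorithms remains a conjecture.

**Remark 4.** Estimators for noisy data are covered too, because a test can add independent noise to $y$ before calling them.

## 4. Phase transition phenomenon

Formula (1) has a simple interpretation. The squared norm of the normalized initializer, projected onto the true subspaces in $j$ modes, behaves like a chi-squared variable with $N_j$ degrees of freedom. The signal shifts it by about $n$. On an event of probability $e^{-t}$, it fluctuates by $\sqrt{tN_j}$. Using more modes reduces this fluctuation, but an efficient search over $j$ subspaces costs $W_j$ samples.

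Accordingly, $n^*(t)=rp^{d/2}$ for $t\le p^2$. Beyond that point, $n^*(t)$ grows like $\sqrt t$, apart from plateaus at the levels $W_3,\dots,W_{d-1}$.

Uniform recovery corresponds to $t=r^d$, since the freedom to choose the core tensor can realize events of probability about $e^{-r^d}$. For $r=p^\beta$,
$$
\log_pn^*(r^d)=\frac12\min_{2\le j\le d-1}\big\{d+j\beta+(d\beta-j)_+\big\}.
$$
This exceeds the fixed-tensor exponent $\max\{d/2+\beta,d\beta\}$ exactly when $2/d<\beta<1$. Theorem 2 applies throughout that range. The table lists the exponents of $p$ in several cases.

| $d$ | $\beta$ | Parameters | One fixed tensor | All tensors (this paper) | All tensors (unfolding) |
|---|---|---|---|---|---|
| 3 | 1/2 | 3/2 | 2 | 2 | 5/2 |
| 3 | 3/4 | 9/4 | 9/4 | 19/8 | 11/4 |
| 4 | 2/3 | 8/3 | 8/3 | 3 | 10/3 |
| 6 | 1/2 | 3 | 7/2 | 15/4 | 9/2 |
| 8 | 1/2 | 4 | 9/2 | 5 | 6 |

In the second and third rows, a fixed tensor has no statistical–computational gap, and uniformity creates one. For even $d\ge6$ and $r=\sqrt p$, the two thresholds are $p^{(d+1)/2}$ and $p^{5d/8}$.

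## 5. Discussion

Clipping and Huber loss give the optimal error at every confidence level once a good starting point is available. The difficulty lies in finding that point reliably, and it persists when there is no noise.

Several questions remain. The bounds match only up to logarithmic factors and powers of $D$, and the lower bound assumes $t\ge pr$. Algorithm 1 needs the rank and bounds on the signal and noise levels. Its semidefinite program is too large for practical use, so a faster method with the same guarantee would be valuable. It would also be useful to derive the lower bound by reduction from a standard average-case problem.

## Appendix A. Proof of Theorem 1

The letter $G$, with or without primes, denotes independent arrays of standard Gaussians. We use five standard facts.

**(F1) Comparison.** Suppose $\|\langle\xi,\mathcal T\rangle\|_{\rm sg}\le a\|\mathcal T\|_F$ for all $\mathcal T$, and let $\phi\le\ell\|\cdot\|_F$ be a seminorm. With probability at least $1-2e^{-t}$,
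$$
\phi(\xi)\le Ca\big(\mathbb E\phi(G)+\ell\sqrt t\big).
$$
This is Talagrand's comparison theorem (Vershynin, 2018, Section 8.6).

**(F2) Nets.** The tensors of rank at most $r$ in the unit ball have an $\eta$-net of size $(C/\eta)^{df}$ for $0<\eta<1$. They also have a subset $\mathcal N$ of size $e^{C\,df}$ with $\|\mathcal Z\|_{[r]}\le2\max_{\mathcal T\in\mathcal N}\langle\mathcal Z,\mathcal T\rangle$. Both follow by taking nets of the core and factors and telescoping. In particular, $\mathbb E\|G\|_{[r]}\le C\sqrt{df}$. For ranks $2r$ and $4r$, replace $df$ by $C\,df$.

**(F3) Matrix deviation.** For a fixed $S\subset[n]$, with probability at least $1-2e^{-u}$, all unit $\mathcal T$ of rank at most $4r$ satisfy
$$
\Big|\Big(\sum_{i\in S}\langle\mathcal X_i,\mathcal T\rangle^2\Big)^{1/2}-\sqrt{|S|}\Big|\le C\sqrt{df+u}.
$$
This follows from Liaw et al. (2017) and (F2).

**(F4) Decoupling.** For a bounded family of bilinear forms $q$,
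$$
\mathbb E\sup_q|q(G,G)-\mathbb Eq(G,G)|\le2\,\mathbb E\sup_q|q(G,G')|.
$$
To see this, replace the mean by $q(G',G')$ using Jensen's inequality, and pass to $(G\pm G')/\sqrt2$.

**(F5) Gaussian block matrices.** For independent $N\times N$ Gaussian matrices $G_a$ and fixed matrices $C_a$ with dimensions at most $N'$,
$$
\mathbb E\Big\|\sum_aG_a\otimes C_a\Big\|\le C\sqrt{N+\log N'}\,\max\Big\{\Big\|\sum_aC_aC_a^\top\Big\|,\Big\|\sum_aC_a^\top C_a\Big\|\Big\}^{1/2}.
$$
See Haagerup and Thorbjørnsen (1999) and Pisier (2014, Corollary 4.5). The real case follows from the complex case by Jensen's inequality.

The two norms on the right are those of the block row and block column of $(C_a)$, so the inequality can be iterated, as in Bandeira et al. (2025). Suppose that $l\le4$, $N\ge p$, and all dimensions and index ranges are at most $p^C$. Then
$$
\mathbb E\Big\|\sum G^{1}_{a_1}\otimes\dots\otimes G^{l}_{a_l}\otimes C_{a_1\dots a_l}\Big\|\le CN^{l/2}\max\|C^\flat\|.\tag{4}
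$$
Here the $l$ families are independent. The maximum is over the block matrices $C^\flat$ obtained by assigning each index $a_i$ to the rows or to the columns.

**Lemma 1.** *Let $2\le j\le d-1$, and let $B$ range over the operators $B_1$ of Definition 3. For every tensor $\mu$ with $\|\mu\|_F\le1$:*

- *(a) $\mathbb E\sup_B|\langle G,BG'\rangle|\le CW_j$;*
- *(b) $\mathbb E\sup_B\langle G,BG\rangle\le C(N_j+W_j)$;*
- *(c) $\mathbb E\sup_B|\langle G,B\mu\rangle|\le C\sqrt{W_j}$.*

*Proof.* Part (b) follows from (a), (3) and (F4).

Put $h=\lfloor j/2\rfloor$, $U=P_1\otimes\dots\otimes P_h$ and $V=P_{h+1}\otimes\dots\otimes P_{2h}$. Modulo the constraints, $\|U\|_F^2=\|V\|_F^2=(2r)^h$. The indices $a,b$ run over the $p^{d-j}$ positions in the last $d-j$ modes. We use the identity
$$
\langle G,UZV^\top\rangle=\operatorname{vec}(U)^\top(G\otimes Z)\operatorname{vec}(V),
$$
where vec lists entries by rows. We also use the Cauchy–Schwarz bound
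$$
|\tilde{\mathbb E}f^\top Zg|\le\|Z\|\big(\tilde{\mathbb E}\|f\|^2\,\tilde{\mathbb E}\|g\|^2\big)^{1/2}
$$
for vectors $f,g$ of polynomials of degree at most $d$.

*A rescaling.* Let $(\Phi_a)$ be $p^h\times p^h$ matrices with $\sum_a\|\Phi_a\|_F^2=1$. Define
$$
S^2=\sum_a\Phi_a\Phi_a^\top+(2r)^{-h}I,\qquad S'^2=\sum_a\Phi_a^\top\Phi_a+(2r)^{-h}I,\qquad C_a=S^{-1}\Phi_aS'^{-1}.
$$
Both $\sum C_aC_a^\top$ and $\sum C_a^\top C_a$ have norm at most $(2r)^h$. With $f=\operatorname{vec}(US)$ and $g=\operatorname{vec}(VS')$,
$$
\sum_a\langle G_a,U\Phi_aV\rangle=f^\top\Big(\sum_aG_a\otimes C_a\Big)g.\tag{5}
$$
Modulo the constraints, $2-\|f\|^2=\sum_a\|(I-U)\Phi_a\|_F^2$. Hence $\tilde{\mathbb E}\|f\|^2\le2$. Multiplying the identity by $2+\|f\|^2$ gives $\tilde{\mathbb E}\|f\|^4\le4$. The same bounds hold for $g$.

*Even $j$.* We have $|\langle G,BG'\rangle|\le(2r)^h\|\sum_aG_a\otimes G_a'\|$. By (4), the right side has mean at most $Cr^hp^hp^{(d-j)/2}=CW_j$, which proves (a). For (c), apply (5) to the slices of $\mu/\|\mu\|_F$. Then (F5) gives the bound $C(pr)^{h/2}\le C\sqrt{W_j}$.

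*Odd $j$.* Let $c,e$ index mode $j$, and define
$$
q(G,G'';Z,Z'')=\tilde{\mathbb E}\sum_{c,e}\Big(\sum_a\langle G_{ac},UZ_{ae}V\rangle\Big)\Big(\sum_b\langle G''_{bc},UZ''_{be}V\rangle\Big).
$$
Cauchy–Schwarz in the entries of $P_j$ gives
$$
\langle G,BZ\rangle^2\le2r\,q(G,G;Z,Z).\tag{6}
$$
Let $B^-=\tilde{\mathbb E}[U\otimes V\otimes I]$, the operator for $j-1$ modes. The mean of $q(G,G;Z,Z'')$ over $G$ is $p\langle Z,B^-Z''\rangle$. The same formula holds with the two pairs of arguments exchanged.

Two applications of (F4) bound $\mathbb E\sup q(G,G;G',G')$ by
$$
p\,\mathbb E\sup\langle G',B^-G'\rangle+2p\,\mathbb E\sup|\langle G,B^-G''\rangle|+4\,\mathbb E\sup|q(G,G'';G',G''')|.
$$
By the even case, the first two terms total at most $Cp(N_{j-1}+W_{j-1})\le Cr^{j-1}p^d$. The third is at most
$$
4(2r)^{2h}\,\mathbb E\Big\|\sum_{a,b,c,e}G_{ac}\otimes G'_{ae}\otimes G''_{bc}\otimes G'''_{be}\Big\|\le Cr^{2h}p^{2h}p^{d-j+1}=Cr^{j-1}p^d.
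$$
Here we used (4) and bounded each $C^\flat$ by its Frobenius norm $p^{d-j+1}$. Together with (6), this proves (a).

For (c), (F4) gives
$$
\mathbb E\sup q(G,G;\mu,\mu)\le p+2\,\mathbb E\sup|q(G,G'';\mu,\mu)|.
$$
Let $w_e=\sum_a\|\mu_{ae}\|_F^2$, so that $\sum_ew_e\le1$. For each $e$ with $w_e>0$, apply (5) separately to $\Phi_a=\mu_{ae}/\sqrt{w_e}$. The contribution of $e$ to $|q(G,G'';\mu,\mu)|$ is at most
$$
4w_e\Big\|\sum_{a,b,c}G_{ac}\otimes G''_{bc}\otimes C_a\otimes C_b\Big\|.
$$
Each $C^\flat$ is now a tensor product of two block rows or columns of $(C_a)$ with $I_p$, arranged as a matrix or as a vector. Its norm is at most $(2r)^h\sqrt p$. By (4) and (6),
$$
\mathbb E\sup_B\langle G,B\mu\rangle^2\le Cr\big(p+r^hp^{h+1/2}\big)\le Cr^{(j+1)/2}p^{j/2}\le CW_j,
$$
since $j\le d-1$. ∎

**Step (1): Stage I for a fixed tensor.** Write $s=s_m$ and $\Delta=\mathcal A^*-\mathcal A^{(m)}$, and assume inductively that $\|\Delta\|_F\le s$. The tensor $\Delta$ has rank at most $2r$ and is independent of the current batches, so we condition on it. Note that $M\le s^2$.

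Let $\mu=\mathbb E\mathcal Y$. We have $\mathbb Ez_i\mathcal X_i=\Delta$ and $|\psi_\tau(z)-z|\le z^2/\tau$. Hölder's inequality gives
$$
\|\mu-\Delta\|_F\le\sup_{\|\mathcal T\|_F=1}\frac{\mathbb E\,z_i^2|\langle\mathcal X_i,\mathcal T\rangle|}{Ls}\le\frac{Cs}L.
$$
The independent tensors $\xi=\mathcal Y-\mu$ and $\xi'=\mathcal Y'-\mu$ satisfy the hypothesis of (F1) with $a=CLs/\sqrt{n_0}$. Each of the following bounds fails with probability at most $Ce^{-t}$.

By (F1) and Lemma 1(c), $\sup_B|\langle\xi,B\mu\rangle|\le Cas\sqrt{W_j+t}$, and likewise for $\xi'$. Conditionally on $\xi'$, (F1) also gives
$$
\sup_B|\langle\xi,B\xi'\rangle|\le Ca\big(\phi_1(\xi')+\sqrt t\,\phi_2(\xi')\big),
$$
where $\phi_1(Z)=\mathbb E_G\sup_B|\langle G,BZ\rangle|$ and $\phi_2(Z)=\sup_B\|BZ\|_F$.

By Lemma 1, the seminorm $\phi_1$ has Gaussian mean at most $CW_j$ and Lipschitz constant at most $C\sqrt{W_j}$. Since $B^2\preceq B$, the corresponding bounds for $\phi_2$ are $C\sqrt{N_j+W_j}$ and $1$. Applying (F1) to both yields
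$$
\sup_B|\langle\xi,B\xi'\rangle|\le Ca^2\big(W_j+\sqrt{tN_j}+t\big).
$$
Finally, $\|\xi\|_{[4r]}\le Ca\sqrt{df+t}$.

Fix a small $\delta>0$ depending only on $d$. Choose $L$ large and then $C_1$ large. With probability at least $1-Ce^{-t}$, for all $k$ and all pseudo-expectations,
$$
|\langle\mathcal Y,B_k\mathcal Y'\rangle-\langle\Delta,B_k\Delta\rangle|\le\delta s^2,\qquad\|\mathcal Y-\Delta\|_{[4r]}\le\delta s.\tag{7}
$$

Evaluation at rank-$2r$ projections containing the mode spaces of $\Delta$ is feasible, and it has $B_k\Delta=\Delta$. The maximizer therefore satisfies $\sum_k\langle\Delta,(I-B_k)\Delta\rangle\le2d\delta s^2$. By (3) and $I-\hat P_k\preceq2(I-H_k)$,
$$
\|\Delta-[\![\Delta;\hat P_1,\dots,\hat P_d]\!]\|_F^2\le\sum_k\|\Delta\times_k(I-\hat P_k)\|_F^2\le4d\delta s^2.
$$
Each $\hat P_k$ has rank at most $4r$. Thus (2) and (7) give
$$
\|\mathcal A^{(m+1)}-\mathcal A^*\|_F\le(1+\sqrt d)\big(\delta+2\sqrt{d\delta}\big)s\le s/2.
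$$
An optimization error of $\delta s^2$ would change only the constants.

**Step (2): Stage I for all tensors.** Regard $\mathcal Y$ and $\mathcal Y'$ as functions of $\Delta$. With probability at least $1-2e^{-t}$, the average of $\|\mathcal X_i\|_F^2$ over each batch is at most $Cp^d$. Both functions are then $Cp^d$-Lipschitz and bounded by $CLsp^{d/2}$.

It therefore suffices to establish (7), with $\delta/2$ in place of $\delta$, on a $c\,sp^{-2d}$-net of the tensors of rank at most $2r$ and norm at most $s$. By (F2), this net has at most $e^{C\,df\log p}\le e^{Ct}$ points. Apply Step (1) with $(C+1)t$ in place of $t$ and take a union bound. This only enlarges $C_1$. Now (7) holds for all $\Delta$, so the induction needs no independence.

Without noise, (7) is homogeneous in $(\Delta,s)$, and one event serves all scales. By (F3), the choice $R=2\|y\|_2^2/n$ lies between $\|\mathcal A^*\|_F^2$ and $4\|\mathcal A^*\|_F^2$. Also $\sqrt{prN_j}\le W_j$ and $df\le Cn^*(r^d)$. Hence $n^*(t)+df+t\le Cn^*(r^d)\log p$ for $t=df\log p$. This proves Corollary 1.

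**Step (3): Stage II.** Take $C_1$ large enough that $\omega\le1/(2L)$. With probability at least $1-CT_{\max}e^{-t}$, the following statements hold with $C$ independent of $L$.

- (i) For all unit $\mathcal T,\mathcal T'$ of rank at most $2r$, $\ |n^{-1}\sum_i\langle\mathcal X_i,\mathcal T\rangle\langle\mathcal X_i,\mathcal T'\rangle-\langle\mathcal T,\mathcal T'\rangle|\le C\omega$.
- (ii) For all such $\mathcal T$ and all $|S|\le16n/L^2$, $\ n^{-1}\sum_{i\in S}\langle\mathcal X_i,\mathcal T\rangle^2\le C/L$.
- (iii) At most $8n/L^2$ indices have $|\varepsilon_i|>L\sqrt M/2$.
- (iv) For each step $m$, $\ \|n^{-1}\sum_i\psi_{\varpi_m}(\varepsilon_i)\mathcal X_i\|_{[r]}\le C(\sqrt M\omega+s_m/L)$.

Statement (i) follows from (F3) by polarization, and (ii) follows from (F3) by a union bound over $S$. Statement (iii) follows from the Markov and Chernoff inequalities.

For (iv), fix a unit $\mathcal T$. The variable $\psi_\varpi(\varepsilon_i)\langle\mathcal X_i,\mathcal T\rangle$ has mean at most $CM/\varpi$ in absolute value. By Hölder's inequality, its $q$-th absolute moment is at most $q!\,C^qM\varpi^{q-2}$ for $q\ge2$. Bernstein's inequality and (F2) give the bound $C(\sqrt M\omega+\varpi\omega^2+M/\varpi)$, which implies (iv). None of these events involves $\mathcal A^*$.

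Put $e_m=\max\{s_m,C_2\sqrt M\omega\}$, where $C_2\le L$ is chosen below. Assume that $\Delta=\mathcal A^*-\mathcal A^{(m)}$ has norm at most $e_m$. Then $e_m\le\underline\lambda/2$ and $\varpi_m\ge L\max\{e_m,\sqrt M\}$.

With $u_i=\langle\mathcal X_i,\Delta\rangle$, the quantity $\psi_{\varpi_m}(u_i+\varepsilon_i)-\psi_{\varpi_m}(\varepsilon_i)-u_i$ is at most $|u_i|$ in absolute value. It vanishes unless $|u_i|$ or $|\varepsilon_i|$ exceeds $\varpi_m/2$. By (i) and (iii), this happens for at most $16n/L^2$ indices. Using (i), (ii), (iv) and Cauchy–Schwarz, the tensor $\mathcal Z=\tilde{\mathcal A}-\mathcal A^*$ satisfies
$$
\|\mathcal Z\|_{[r]}\le C(e_m/L+\sqrt M\omega).
$$

Let $V_k^*$ be an orthonormal basis of the row space of $\mathcal M_k(\mathcal A^*)$. Then $\|V_k^{*\top}(I-V_kV_k^\top)\|\le e_m/\underline\lambda\le1/2$. Consequently,
$$
\|(I-\hat P_k)\mathcal M_k(\mathcal A^*)\|_F\le2\|(I-\hat P_k)\mathcal M_k(\mathcal A^*)V_k\|_F\le2\|\mathcal M_k(\mathcal Z)V_k\|_F\le2\|\mathcal Z\|_{[r]}.
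$$
The last inequality holds because a tensor with mode-$k$ unfolding $ZV_k^\top$ is a mode-$k$ linear image of $\mathcal A^{(m)}$, and so has rank at most $r$. It follows that
$$
\|\mathcal A^{(m+1)}-\mathcal A^*\|_F\le(1+2\sqrt d)\|\mathcal Z\|_{[r]}\le C'(e_m/L+\sqrt M\omega).
$$
Choose $C_2=4C'$ and $L\ge4C'$. The right side is then at most $e_m/2\le e_{m+1}$, which completes the induction. ∎

## Appendix B. Proof of Theorem 2

**Step (1): The number of modes.** Put $\zeta'=\zeta D^{-(d+6)}$. Let $j$ be the least index in $\{2,\dots,d-1\}$ with $W_j\ge n^*(t)$, and let $j=d$ if there is none.

If $j\ge3$, then $W_{j-1}<n^*(t)$, so (1) forces $\sqrt{tN_{j-1}}\ge n^*(t)$. If $j=2$, the same conclusion follows from $t\ge pr$, which gives $\sqrt{tN_1}\ge W_2$. Using $t\le n$, and $N_{d-1}\le W_d$ when $j=d$, we obtain
$$
n^2\le\zeta'^2\,tN_{j-1},\qquad n\le\zeta'^2N_{j-1},\qquad n\le\zeta'W_j\le\zeta'p^d.\tag{8}
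$$

**Step (2): The planted law.** In this appendix, $P_1,\dots,P_d$ are independent uniformly random orthogonal projections of rank $r$. Put $\rho=r/p$ and $Q_k=P_k-\rho I$. For $S\subset[d]$, let $Q_S$ act as $Q_k$ on the modes in $S$ and as the identity elsewhere. Then
$$
P:=P_1\otimes\dots\otimes P_d=\sum_S\rho^{d-|S|}Q_S.
$$
On the range of $P$, the partial sum over $|S|\ge j$ acts as a scalar $q_0\in[2^{-d},1]$. Define
$$
\Sigma=r^{-d}P,\qquad\Gamma=\frac{r^{-d}}{q_0}\sum_{|S|\ge j}\rho^{d-|S|}Q_S,\qquad E=\Gamma-\Sigma.
$$
Since $P\Gamma=\Sigma$,
$$
E=-\frac{r^{-d}}{q_0}(I-P)\sum_{|S|<j}\rho^{d-|S|}Q_S.
$$
We have $\|Q_S\|\le1$ and $\|Q_S\|_F^2\le r^{|S|}p^{d-|S|}$. Therefore
$$
EP=0,\qquad\|E\|\le C/N_{j-1},\qquad\|E\|_F^2\le C/N_{j-1}.\tag{9}
$$

Given the projections, generate $\mathbb P$ as follows.

1. Draw $\mathcal A$ uniformly from the unit sphere of the range of $P$.
2. Draw the rows of $XP$ as standard Gaussians on that range, and set $y=X\mathcal A$.
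3. Draw an independent $\xi\sim N(0,I_n)$. Put $w=y+\xi$ and $w_\circ=w\,\mathbf 1\{\|w\|_2^2\le4n\}$.
4. Draw $X(I-P)$ as a centered Gaussian on $\mathbb R^n\otimes\ker P$ with covariance $I+w_\circ w_\circ^\top\otimes E$.

By (8) and (9), the covariance perturbation has norm at most $1/2$, so this is a valid law. The vector $y$ is standard Gaussian under both $\mathbb P$ and $\mathbb Q$.

**Step (3): Proof of parts 2 and 3.** Condition on the projections. Let $\ell_{w_\circ}$ be the density of the Gaussian in item 4 with respect to the standard Gaussian. The Gaussian integral gives
$$
\mathbb E\,\ell_{w_\circ}\ell_{w'_\circ}=\det\big(I-\langle w_\circ,w_\circ'\rangle^2E^2\big)^{-1/2}\le\exp\big(\langle w_\circ,w'_\circ\rangle^2\|E\|_F^2\big).\tag{10}
$$
Take $w'_\circ=w_\circ$. The density of $\mathbb P$ relative to the model with an independent Gaussian design has second moment at most $\exp(16n^2\|E\|_F^2)\le e^{t/2}$. Part 2 follows by Cauchy–Schwarz. This argument allows the event to involve additional independent randomness.

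The marginal density of $X$ is $\Lambda=\mathbb E_{\mathcal A,\xi}\,\ell_{w_\circ}$. Its second moment is bounded by the mean of (10), where $w=X\mathcal A+\xi$ and $w'=X\mathcal A'+\xi'$ share $XP$ and use independent copies of $(\mathcal A,\xi)$.

Given $\mathcal A$ and $\mathcal A'$, the products $w_iw_i'$ are independent and sub-exponential with mean $\langle\mathcal A,\mathcal A'\rangle$. That mean has sub-Gaussian norm at most $Cr^{-d/2}$. Also $|\langle w_\circ,w_\circ'\rangle|\le\min\{4n,|\langle w,w'\rangle|\}$. Bernstein's inequality therefore gives
$$
\|\langle w_\circ,w'_\circ\rangle\|_{\rm sg}^2\le C(n^2r^{-d}+n).
$$
For $t\le r^d$, (8) and (9) imply $(n^2r^{-d}+n)\|E\|_F^2\le C\zeta^2$. Hence $\mathbb E\Lambda^2\le1+C\zeta^2$, which proves part 3.

**Step (4): Two moment estimates.**

**Lemma 2.** *Let $L_1,\dots,L_k\in\{\Sigma,E,\Gamma\}$, with exactly $q$ of them equal to $\Gamma$. Averaging over the projections,*
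$$
\|\mathbb E\,L_1\otimes\dots\otimes L_k\|_F\le(Ck^{d/2}p^{-d/2})^k\,r^{-jq/2}.
$$

*Proof.* Use primes for an independent copy of the projections. The square of the left side equals $\mathbb E\prod_i\langle L_i,L_i'\rangle$, which is at most $\prod_i\|\langle L_i,L_i'\rangle\|_{L^k}$.

The variable $Z=\|P_1'P_1\|_F$ is a 1-Lipschitz function of the rotation defining $P_1$, and $\mathbb EZ^2=r^2/p$. Concentration on the rotation group gives $\|Z-\mathbb EZ\|_{\rm sg}\le C/\sqrt p$ (Vershynin, 2018, Section 5.2). Since $\operatorname{tr}(Q_1Q_1')=Z^2-\mathbb EZ^2$, we obtain $\|\operatorname{tr}(Q_1Q_1')\|_{L^k}\le Ck\rho$.

Each $L_i$ has the form $r^{-d}\sum_Sc_S\rho^{d-|S|}Q_S$ with deterministic $|c_S|\le C$. The $Q_l$ are traceless, so
$$
\langle L_i,L_i'\rangle=r^{-2d}\sum_Sc_S^2\,\rho^{2(d-|S|)}p^{d-|S|}\prod_{l\in S}\operatorname{tr}(Q_lQ_l').
$$
By independence across modes, the term indexed by $S$ has $L^k$ norm at most $Ck^dp^{-d}r^{-|S|}$. Only sets with $|S|\ge j$ occur in $\Gamma$. ∎

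Let $a\sim N(0,\Sigma)$. Given the projections, $\mathbb E\mathcal A^{\otimes2i}=\kappa(i)\,\mathbb Ea^{\otimes2i}$, where $\kappa(i)=1/\mathbb E\|a\|_F^{2i}$. Define a linear functional on polynomials in one variable by $\mathcal L(x^i)=\kappa(i)$.

**Lemma 3.** *For every integer $m\ge1$, $\ |\mathcal L((x-1)^m)|\le(Cm\,r^{-d/2})^m$.*

*Proof.* Put $b=r^d/2$. The quantity to be bounded is the $m$-th forward difference of $\kappa$ at zero. Since $0<\kappa(i)\le1$, it is at most $2^m$ in absolute value. This suffices if $m>\sqrt b/2$.

Otherwise $b\ge4$. Extend $\kappa$ analytically by $\kappa(z)=b^z\,\mathsf\Gamma(b)/\mathsf\Gamma(b+z)$, where $\mathsf\Gamma$ is Euler's gamma function. On $|z|\le\sqrt b$, its logarithmic derivative is $O((1+|z|)/b)$, so $|\kappa(z)|\le C$ there. The forward difference is at most $\max_{[0,m]}|\kappa^{(m)}|$, which Cauchy's estimate bounds by $Cm!\,(2/\sqrt b)^m$. ∎

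**Step (5): Proof of part 1.** Given $y,\xi,\mathcal A$ and the projections, $X$ is Gaussian with mean $y\mathcal A^\top$ and covariance
$$
I-I_n\otimes\mathcal A\mathcal A^\top+w_\circ w_\circ^\top\otimes E.
$$
Introduce independent standard Gaussians $\eta\in\mathbb R^n$ and $G\in\mathbb R^{p^d}$. Put $v=y+\mathrm i\eta$ and $\gamma=E^{1/2}G$, where $E^{1/2}$ is a complex symmetric square root. Define
$$
\Theta_\circ=v\mathcal A^\top+w_\circ\gamma^\top,\qquad\Theta=v\mathcal A^\top+w\gamma^\top.
$$
Under the same conditioning, the Gaussian formula gives
$$
\mathbb E\,e^{\langle Z,X\rangle-\|Z\|_F^2/2}=\mathbb E\,e^{\langle Z,\Theta_\circ\rangle}
$$
for every real matrix $Z$, with the pairing extended bilinearly. So the Hermite moments of $X$ are the ordinary moments of $\Theta_\circ$.

Expand $f$ in Hermite polynomials of $X$, with coefficients depending on $y$. Cauchy–Schwarz yields
$$
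|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|^2\le\operatorname{Var}_{\mathbb Q}f\cdot\sum_{m=1}^D\frac1{m!}\,\mathbb E_y\big\|\mathbb E[\Theta_\circ^{\otimes m}\mid y]\big\|_F^2.\tag{11}
$$

The matrices $\Theta$ and $\Theta_\circ$ differ with probability at most $e^{-cn}$, and their Frobenius norms have $L^{4D}$ norm at most $p^C$. Replacing $\Theta_\circ$ by $\Theta$ thus changes the square root of the sum by at most $p^{CD}e^{-cn}$. By (8), $D\le p^{d/(d+6)}$. Since $n$ exceeds a large multiple of $p$, this error is at most $e^{-c'n}$.

Odd moments of $\Theta$ vanish. For even moments, put $F=-x\Sigma$ and
$$
\mathbf C=ww^\top\otimes E-vv^\top\otimes F.
$$
If $\mathcal A$ were $N(0,x\Sigma)$, this would be the bilinear covariance of $\Theta$ given $v,w$ and the projections. By Wick's formula, $\mathbb E[\Theta^{\otimes2k}\mid y]$ is therefore a sum of $(2k-1)!!$ index permutations of
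$$
\mathbf M_k=\mathcal L\,\mathbb E[\mathbf C^{\otimes k}\mid y].
$$
Since $((2k-1)!!)^2\le(2k)!$, it remains to bound $\sum_{1\le k\le D/2}\mathbb E_y\|\mathbf M_k\|_F^2$.

Each of the $k$ factors $\mathbf C$ has two sample indices. Averaging over $\xi$ and $\eta$ produces a sum over partial matchings of these $2k$ indices, and there are at most $(2k)^{2k}$ such matchings. An unmatched index contributes $y$. A matched pair contributes $I_n$ if both indices come from $w$, contributes $-I_n$ if both come from $v$, and vanishes otherwise.

A matching joins the factors into paths and cycles. Within each component, the same summand of $\mathbf C$ must be chosen throughout. A cycle of $m$ factors has $m$ matched pairs, and a path has $m-1$. Their contributions on the tensor indices are therefore
$$
E^{\otimes m}+F^{\otimes m}\quad\text{for a cycle},\qquad E^{\otimes m}-F^{\otimes m}\quad\text{for a path}.
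$$
This is the purpose of the auxiliary vector $\xi$. Every path now contains a small factor, because
$$
E^{\otimes m}-F^{\otimes m}=\sum_{i=0}^{m-1}E^{\otimes i}\otimes(E-F)\otimes F^{\otimes(m-1-i)},\qquad E-F=\Gamma+(x-1)\Sigma.
$$

Fix a matching with $q$ paths. It has $2q$ unmatched indices and $k-q$ pairs, so its sample part has norm $\|y\|_2^{2q}n^{(k-q)/2}$. Its tensor part is a sum of at most $2^k$ words in $E$, $F$ and $E-F$, each with $q$ letters $E-F$.

Expand each word using $F=-\Sigma-(x-1)\Sigma$ and $E-F=\Gamma+(x-1)\Sigma$. This gives at most $2^k$ terms, to which Lemmas 2 and 3 apply. Each letter $E-F$ gains either $r^{-j/2}$ from $\Gamma$, or $Ck\,r^{-d/2}\le Ck\,r^{-j/2}$ from $x-1$. After averaging and applying $\mathcal L$, the tensor part has norm at most
$$
(Ck^{1+d/2}p^{-d/2})^k\,r^{-jq/2}.
$$
Summing over matchings gives
$$
\|\mathbf M_k\|_F\le\left(Ck^{3+d/2}\max\left\{\sqrt{\frac n{p^d}},\ \frac{\|y\|_2^2}{W_j}\right\}\right)^k.
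$$
For $k\le D/2$, we have $\mathbb E\|y\|_2^{4k}\le(3n)^{2k}$. By (8),
$$
\mathbb E_y\|\mathbf M_k\|_F^2\le\big(CD^{d+6}n/W_j\big)^k\le(C\zeta)^k.
$$
The sum over $k$ is at most $C\zeta$, and (11) proves part 1. ∎

**Proof of Corollary 2.** Let $\mathcal A'$ be the rank-$r$ HOSVD of the estimate. Reject $\mathbb Q$ if $\|y-X\mathcal A'\|_2\le\|y\|_2/2$.

By (F3), outside an event of Gaussian probability $2e^{-cn}\le e^{-t}$, all $\mathcal T$ of rank at most $2r$ satisfy
$$
\tfrac23\sqrt n\,\|\mathcal T\|_F\le\|X\mathcal T\|_2\le\tfrac43\sqrt n\,\|\mathcal T\|_F.\tag{12}
$$
Rejection and (12) imply $\big\|X^\top y/\|y\|_2\big\|_{[r]}\ge\sqrt n/2$. Under $\mathbb Q$, the tensor $X^\top y/\|y\|_2$ is standard Gaussian. By (F1) and (F2), this event has probability at most $Ce^{-cn}$.

Under $\mathbb P$, (12) fails with probability at most $e^{-t/4}$, by part 2 of Theorem 2. If (12) holds and the estimate is accurate, then (2) gives $\|\mathcal A'-\mathcal A\|_F\le1/4$, and the test rejects. In case 1, the estimate is accurate with $\mathbb P$-probability at least $1-e^{-t/4}$, again by part 2. In case 2, it is accurate with $\mathbb P$-probability at least $0.9(0.9-C\zeta)$, by part 3. ∎
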